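# PATHWISE AND DISTRIBUTIONAL HELLINGER RATES FOR FINITE-VALUED EXCHANGEABLE SEQUENCES HAVE THE SAME EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X_n)$ be an exchangeable sequence with empirical measure $\mu_n$, predictive measure $a_n$ and directing measure $\mu$. Let $\Delta_n$ be the root mean square Hellinger distance between $\mu_n$ and $a_n$. Let $W_n$ and $W_n^*$ be the associated Wasserstein distances from the law of $\mu_n$ to the laws of $\mu$ and $a_n$. If the $X_n$ take values in a set of $d\ge2$ points then, for every prior and an absolute constant $C$,

$$W_n\le C\Big(\frac1n+\sum_{k\ge n}\frac{\Delta_k}{k}\Big)\quad\text{and}\quad \Delta_n\le C\sqrt{\log (nd)}\,\Big(\frac1n+\min(W_n,W_n^*)\Big).$$

Since $W_n^*\le\Delta_n$, the three distances decay with the same polynomial exponent. In the comparison with $W_n$, the logarithmic factor is optimal when $n$ and $d$ both vary. The first inequality holds on every standard Borel space, through one coupling for all $n$. The second extends, with a factor $\mathrm O(\sqrt{\log n})$, to species sampling sequences and to sequences of positive integers with a finite moment.

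*Key words and phrases.* Coupling – Empirical measure – Exchangeability – Hellinger distance – Predictive measure – Rate of convergence.

## 1. Introduction

Throughout, $S$ is a Borel subset of a Polish space and $X=(X_n:n\ge1)$ is an exchangeable sequence with values in $S$. Three random probability measures (r.p.m.'s) come with $X$. Two of them are the empirical and predictive measures

$$\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i},\qquad a_n(\cdot)=P(X_{n+1}\in\cdot\mid X_1,\dots,X_n).$$

The third is the directing measure $\mu$, given which $X$ is i.i.d. with law $\mu$. Its distribution $\mathcal L(\mu)$ is the prior.

Berti, Pratelli and Rigo [3] distinguish two ways of comparing these objects. The first is pathwise: both r.p.m.'s are evaluated on the same data. For $\mu_n$ and $a_n$, this asks how far the Bayesian forecast is from the observed frequencies; see [2]. The second way compares only the laws of the r.p.m.'s.

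Results of the second kind usually assume a regular prior. The Wasserstein distance between $\mathcal L(\mu_n)$ and $\mathcal L(\mu)$ has order $1/n$ for beta priors [7], for smooth priors on two symbols [10], and for Dirichlet priors on finitely many symbols [9]. The Kolmogorov distance is treated in [6]. For finite $S$, the paper [3] compares $\mathcal L(\mu_n)$ with $\mathcal L(\mu)$ under independence and bounded variation hypotheses. By a separate argument, it compares $\mathcal L(\mu_n)$ with $\mathcal L(a_n)$ when the prior has a Hölder density.

We show that these problems control one another, with no regularity of the prior. Let $H(\nu,\gamma)^2=\int(\sqrt{d\nu}-\sqrt{d\gamma})^2$. For r.p.m.'s $\alpha$ and $\beta$, put

$$D(\alpha,\beta)=\sqrt{E\,H(\alpha,\beta)^2},\qquad W[\mathcal L(\alpha),\mathcal L(\beta)]=\inf D(\alpha',\beta'),$$

the infimum being over all couplings of the two laws. Define

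$$\Delta_n=D(\mu_n,a_n),\qquad W_n=W[\mathcal L(\mu_n),\mathcal L(\mu)],\qquad W_n^*=W[\mathcal L(\mu_n),\mathcal L(a_n)].$$

Clearly $W_n^*\le\Delta_n$. Our main results (Theorems 4, 7 and 10) are

$$W_n\le C\Big(\frac1n+\sum_{k\ge n}\frac{\Delta_k}k\Big)\qquad\text{for every }S,\tag{1}$$

$$\Delta_n\le C\sqrt{\log(nd)}\,\Big(\frac1n+\min(W_n,W_n^*)\Big)\qquad\text{if }2\le\operatorname{card}(S)=d<\infty,\tag{2}$$

where $C$ is absolute. By (2), if *some* coupling brings $\mu_n$ close to $\mu$ or to $a_n$, then the Bayesian forecast is close to the frequencies on the actual data. We know of no earlier general inequality in this direction. The alphabet may grow polynomially with $n$ without changing the order of the loss.

It follows that $\Delta_n$, $W_n$ and $W_n^*$ have the same polynomial exponent when $S$ is finite. The same holds for species sampling sequences and for sequences of positive integers with a finite moment (Corollary 11). Example 8 shows that the factor $\sqrt{\log(nd)}$ is needed for $W_n$ when $d$ may grow. It also shows that the analogous inequality for total variation is false, which is why we use the Hellinger distance.

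The proofs are guided by a Gaussian analogy. For a normal mean, the gap between the Bayes estimate and the observation is a Fisher information [5]. Fisher information bounds the Wasserstein speed of the heat flow [11], and the entropy–cost inequality [4] gives control in the opposite direction. Multinomial sampling, however, lives on a lattice and creates new values as it goes. We replace the heat flow by a system of clocks. They interpolate fluxes linearly across lattice cells, as in Pollock's method [12], and are similar in spirit to rotor walks [8].

## 2. Notation and preliminary facts

The letters $C,c$ denote positive absolute constants, which may change from line to line. We write $\|\cdot\|$ for the total variation norm and $\mathrm{KL}$ for relative entropy. Both $H^2$ and $\mathrm{KL}$ are jointly convex and do not increase under Markov kernels. Moreover, $H(\nu,\gamma)^2\le\|\nu-\gamma\|\le2H(\nu,\gamma)$ and $H^2\le \mathrm{KL}$. The elementary inequality $t\log t-t+1\le(2+\log^+t)(\sqrt t-1)^2$ gives

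$$\mathrm{KL}(\nu\mid\gamma)\le(2+\log v)\,H(\nu,\gamma)^2\quad\text{whenever }\nu\le v\gamma.\tag{3}$$

Let $\mathcal G_n=\sigma(X_1,\dots,X_n)$, so that $a_n=E(\mu\mid\mathcal G_n)$. By exchangeability, $a_n$ is a.s. a measurable function of $\mu_n$, and $P(X_n\in\cdot\mid\mu_n)=\mu_n$. Let $K_n$ be the number of distinct values among $X_1,\dots,X_n$, and set

$$\Gamma_n=E\|\mu_n-a_n\|,\qquad \ell_n=E\big\{(1+n\mu\{X_1\})^{-2}\big\}.$$

The quantity $\ell_n$ accounts for the fact that the masses of $\mu_n$ are multiples of $1/n$. When $n$ is fixed, we write

$$b_x=\mu_n\{x\},\qquad q_x=a_n\{x\},\qquad w_x=\mu\{x\},$$

and $\sum'$ is the sum over those $x$ with $b_x>0$.

**Lemma 1.** *Each of*

$$P\big(\mu_n\{X_{n+1}\}=0\big),\quad E\sum{}'\frac1{n^2b_x},\quad E\sum{}'\frac{(w_x-b_x)^4}{b_x^3},\quad E\sum{}'(q_x-2b_x)^+$$

*is at most $C\ell_n$. Also, $E\sum'(q_x-b_x)^2/b_x\le C(\Delta_n^2+\ell_n)$.*

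*Proof.* The first quantity is $E\{(1-\mu\{X_1\})^n\}\le C\ell_n$.

Let $N$ be binomial with mean $\lambda$, and let $R=\{N^{-1}+(N-\lambda)^4N^{-3}\}I_{\{N>0\}}$. If $\lambda\le1$, then $R\le2N$. If $\lambda>1$, split according to whether $N\ge\lambda/2$. Since $E(N-\lambda)^4\le4\lambda^2$ and $P(N<\lambda/2)\le e^{-\lambda/8}$,

$$E(R)\le34/\lambda+(1+\lambda^4)e^{-\lambda/8}.$$

In both cases $E(R)\le C\lambda/(1+\lambda)^2$. Given $\mu$, apply this to each atom with $\lambda=nw_x$, sum, and divide by $n$. An observation that is not an atom of $\mu$ occurs only once and contributes $1/n$ to the second and third sums. The expected total of these contributions is $P(\mu\{X_1\}=0)\le\ell_n$. This proves the second and third bounds.

Both $(w-2b)^+$ and $((w-2b)^+)^2/b$ are convex in $w$ and at most $(w-b)^4/b^3$. Since $q_x=E(w_x\mid\mathcal G_n)$, Jensen's inequality gives the fourth bound and $E\sum'((q_x-2b_x)^+)^2/b_x\le C\ell_n$. The last assertion now follows from $|q-b|\le3\sqrt b\,|\sqrt q-\sqrt b|+(q-2b)^+$. □

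**Lemma 2.** $\ \sqrt{\ell_n}\le C\{1/n+\min(W_n,W_n^*)\}$.

*Proof.* Let $N$ be binomial with parameters $n,w$. Put $\lambda=nw$, $Z=(1+N)/(1+\lambda)$ and $v=\operatorname{var}(Z)$. Then $E(Z)=1$ and $E(Z-1)^3\le v$, so that $E\{(Z-1)^2(\sqrt Z+1)^2\}\le6v$. By $z-1-\log z\ge(\sqrt z-1)^2$ and Cauchy–Schwarz,

$$\log(1+\lambda)-E\log(1+N)\ge E(\sqrt Z-1)^2\ge\frac v6=\frac{\lambda(1-w)}{6(1+\lambda)^2}.$$

Fix a finite Borel partition of $S$. Let $B(x)$ be the cell containing $x$, and $\ell=E\{(1+n\mu(B(X_1)))^{-2}\}$. Define $\Phi(\nu)=\sum_B\log(1+n\nu(B))$. Summing the previous inequality over the cells, and using $w/(1+nw)\le1/n$, gives

$$E\Phi(a_n)-E\Phi(\mu_n)\ge E\Phi(\mu)-E\Phi(\mu_n)\ge\frac n6\Big(\ell-\frac{\sqrt\ell}n\Big).$$

The first step is Jensen's inequality.

Let $(\alpha,\beta)$ couple $\mathcal L(\mu_n)$ with either $\mathcal L(\mu)$ or $\mathcal L(a_n)$, and put $\epsilon=D(\alpha,\beta)$. The function $\phi(s)=\log(1+s^2)$ satisfies $\phi''\le2$, $\phi'(0)=0$ and $\phi'(s)^2\le4/s^2$. Expand it at $s=\sqrt{n\alpha(B)}$. Cauchy–Schwarz and Lemma 1, applied to the sequence $(B(X_i))$, yield

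$$E\Phi(\beta)-E\Phi(\alpha)\le Cn\sqrt\ell\,\epsilon+n\epsilon^2.$$

Hence $\sqrt\ell\le C(1/n+\epsilon)$. Along refining partitions that separate points, $\ell\uparrow\ell_n$. □

## 3. $\mu_n$ versus $\mu$

We first construct a sequence whose empirical measures have the laws $\mathcal L(\mu_n)$ but move very little. One step of the construction is as follows.

Let $b$ be a probability with finite support $A$, let $q$ be any probability on $S$, and put $\kappa=q(A^c)$. Each $x\in A$ carries a *clock* $u_x\in[0,1]$, which runs according to

$$\dot u_x=(1-u_x)\,b_x+u_x\,q_x .$$

Let $\zeta$ be an independent exponential time of rate $\kappa$, with $\zeta=\infty$ if $\kappa=0$. Stop at the first time $\tau$ at which a clock reaches 1 or $\zeta$ occurs. In the first case, the outcome $Y$ is the owner of that clock. In the second, $Y$ is drawn from $q(\cdot\mid A^c)$.

**Lemma 3.** *Suppose that one clock, chosen according to $b$, starts at 0, and that the others start at independent uniform positions. Then $Y$ has law $q$. Given $Y$, the positions $u_x(\tau)$, $x\in A\setminus\{Y\}$, are independent and uniform. Moreover, $E(\tau)=1$ and $E(\tau^2)\le2$.*

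*Proof.* A clock started at 0 has position $F_x(s)=\int_0^sf_x$ at time $s$, where $f_x(s)=b_xe^{(q_x-b_x)s}$. It reaches 1 at a time $T_x$, which is infinite exactly when $q_x=0$. Thus $f_x$ is a probability density on $[0,T_x)$, with $f_x(0)=b_x$ and $f_x(T_x)=q_x$.

Use the coordinates $s_x=F_x^{-1}(u_x)$. A clock is uniform if and only if $s_x$ has density $f_x$. The motion is the translation $s+t\mathbf 1$ in the box $R=\prod_x[0,T_x)$, and $f=\prod_xf_x$ satisfies

$$f(s+t\mathbf 1)=e^{-\kappa t}f(s).\tag{4}$$

The initial point has density $f$ with respect to surface measure on the lower faces $\{s_x=0\}$. (If $A$ is a singleton, surface measure is counting measure.) Each point of $R$ is uniquely of the form $s+t\mathbf 1$, with $s$ on a lower face and $t\ge0$, and this parametrization has Jacobian 1. Hence (4) gives

$$E\int_0^\tau g(s(t))\,dt=\int_Rg\,f\qquad\text{for all Borel }g\ge0.$$

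Taking $g=1$ yields $E(\tau)=1$. Next, $t=\min_xs_x(t)$ and $1-F_x(t)\le e^{-b_xt}$. Therefore $E(\tau^2)=2\int_R(\min_xs_x)f\le2\int_0^\infty e^{-t}dt=2$.

On $\{\tau=\zeta\}$, the final point has density $\kappa f$ on $R$. Projection along $\mathbf 1$ between coordinate hyperplanes preserves surface measure. So, by (4), on $\{\tau<\zeta\}$ the final point has density $f$ on the upper faces. On the face $\{s_x=T_x\}$, this density is $q_x\prod_{y\ne x}f_y$. These two facts give the joint law of $Y$ and the remaining clocks. They also show that ties have probability 0. □

**Theorem 4.** *For every exchangeable $X$ there are, on some probability space, an r.p.m. $\nu$ and an $S$-valued sequence $(Y_n)$ with empirical measures $\nu_n$, such that*

$$\mathcal L(\nu)=\mathcal L(\mu),\qquad\mathcal L(\nu_n,Y_{n+1})=\mathcal L(\mu_n,X_{n+1}),$$

$$D(\nu_n,\nu)\le C\Big(\frac1n+\sum_{k\ge n}\frac{\Delta_k}k\Big),\qquad E\|\nu_n-\nu\|\le C\Big(\frac{E(K_n)}n+\sum_{k\ge n}\frac{\Gamma_k}k\Big)$$

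*for all $n\ge1$. In particular, (1) holds.*

*Proof.* Draw $Y_1$ from $\mathcal L(X_1)$ and give it a clock at 0. At stage $k$, each distinct value among $Y_1,\dots,Y_k$ has a clock. Take $b=\nu_k$, and let $q$ be the value of $a_k$ corresponding to $\mu_k=b$. Run the step above, with a fresh exponential time. Call its duration $\tau_k$ and its outcome $Y_{k+1}$. Then set the clock of $Y_{k+1}$ to 0, creating it if the value is new.

We claim that $(\nu_k,Y_k)$ has the law of $(\mu_k,X_k)$ and that, given this pair, the other clocks are independent and uniform at the start of stage $k$. This is clear for $k=1$. If it holds for $k$, then $P(Y_k\in\cdot\mid\nu_k)=\nu_k$, so Lemma 3 applies conditionally on $\nu_k$. Thus $(\nu_k,Y_{k+1})$ has the law of $(\mu_k,X_{k+1})$, and the other clocks are again conditionally independent and uniform. The pairs $(\nu_k,Y_{k+1})$ and $(\nu_{k+1},Y_{k+1})$ determine each other, so the claim follows. We also obtain $E(\tau_k\mid\nu_k)=1$ and $E(\tau_k^2\mid\nu_k)\le2$.

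During stage $k$, define

$$z=\sum_{x\in A}(kb_x+u_x)\,\delta_x,\qquad r=z(S)\in[k,2k],\qquad p=z/r .$$

Regard $\sqrt p$ as a vector of $\ell^2(S)$. It is the projection of $\sqrt{z/k}$ on the unit ball, which contains $\sqrt b$. Hence

$$H(p,\nu_k)^2\le\sum_{x\in A}\frac1{4k^2b_x},\qquad\text{and clearly}\quad\|p-\nu_k\|\le\frac{2|A|}k.\tag{5}$$

Put $e_x=u_x(q_x-b_x-1/k)$. Then $\dot z=z/k+e$, and so $\dot p=(e-e(S)p)/r$. It follows that

$$\|\dot p\|\le\frac2k\Big(\|q-b\|+\frac{|A|}k\Big),\tag{6}$$

$$\Big|\frac d{dt}\sqrt p\Big|^2=\sum_{x\in A}\frac{\dot p_x^2}{4p_x}\le\frac1{4r}\sum_{x\in A}\frac{e_x^2}{z_x}\le\frac1{2k^2}\sum_{x\in A}\frac{(q_x-b_x)^2+k^{-2}}{b_x}=:v_k^2.\tag{7}$$

When a clock reaches 1 and is reset, $z$ does not change. When a new value $y$ appears, $p$ jumps to $(1-\epsilon)p+\epsilon\delta_y$, with $\epsilon=1/(r+1)\le1/k$. The jump of $\sqrt p$ is $\sqrt\epsilon\,I_{\{y\}}$ plus a vector of norm at most $\epsilon$. The vectors $I_{\{y\}}$ belonging to different jumps are orthogonal.

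Let $p^{(k)}$ be the value of $p$ at the start of stage $k$, and $I_k$ the indicator that $Y_{k+1}$ is new. For $m>n$,

$$H(p^{(n)},p^{(m)})\le\sum_{k\ge n}\Big(\tau_kv_k+\frac{I_k}k\Big)+\Big(\sum_{k\ge n}\frac{I_k}k\Big)^{1/2}.$$

By Lemma 1, $E(\tau_k^2v_k^2)\le C(\Delta_k^2+\ell_k)/k^2$ and $E(I_k)\le C\ell_k$. Set $s_n=\sum_{k\ge n}\sqrt{\ell_k}/k$. Since $k^2\ell_k$ increases, $\sqrt{\ell_n}\le s_n$. Since $\ell_k$ decreases, $\sum_{k\ge n}\ell_k/k\le s_n^2$. Minkowski's inequality, (5) and Lemma 2 now give

$$D(\nu_n,\nu_m)\le C\Big(s_n+\sum_{k\ge n}\frac{\Delta_k}k\Big)\le C\Big(\frac1n+\sum_{k\ge n}\frac{\Delta_k}k\Big).\tag{8}$$

For total variation, note that $E(K_{k+1})-E(K_k)=E(I_k)\le\Gamma_k$. Hence $E(K_k)\le E(K_n)+\sum_{n\le i<k}\Gamma_i$. By (5) and (6),

$$\begin{aligned}E\|\nu_n-\nu_m\|&\le\frac{2E(K_n)}n+\frac{2E(K_m)}m+\sum_{k\ge n}\frac2k\Big(2\Gamma_k+\frac{E(K_k)}k\Big)\\&\le C\Big(\frac{E(K_n)}n+\sum_{k\ge n}\frac{\Gamma_k}k\Big).\end{aligned}\tag{9}$$

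If $\sum\Gamma_k/k=\infty$, both bounds in the theorem are infinite, because $\Gamma_k\le2\Delta_k$. Any copy $\nu$ of $\mu$ will then do. Otherwise $E(K_n)/n\to0$, and (9) shows that a subsequence of $(\nu_n)$ converges a.s. in total variation to an r.p.m. $\nu$. Since $\mu_n(B)\to\mu(B)$ a.s. for each Borel set $B$, we have $\mathcal L(\nu)=\mathcal L(\mu)$. Fatou's lemma, applied to (8) and (9), finishes the proof. □

The total variation bound also dominates the bounded Lipschitz distance used in [3]. Here are two illustrations.

**Example 5.** Let $S$ be finite, and let the prior have a density $f$ on the simplex which, extended by 0, has bounded variation. The derivative of $\prod_yp_y^{k_y}$ along the field $\xi_x(p)=p_x(\delta_x-p)$ is $(k_x-np_x)\prod_yp_y^{k_y}$, where $n=\sum_yk_y$. Integrate by parts and sum over all samples of size $n$. This gives $n\Gamma_n\le\sum_x\|\operatorname{div}(f\xi_x)\|$. Hence $E\|\nu_n-\nu\|=\mathrm O(1/n)$, with no independence hypothesis.

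Next, suppose that $a_n$, restricted to the observed values, is proportional to $nb_x-\sigma$ for some $\sigma\in[0,1)$. This is the case for Gibbs-type priors of index $\sigma$. The probability that $X_{n+1}$ is new decreases in $n$, so it is at most $E(K_n)/n$. It follows that $\Gamma_n\le4E(K_n)/n$ and

$$E\|\nu_n-\nu\|\le C\sum_{k\ge n}E(K_k)/k^2 .$$

For the Dirichlet process this is $\mathrm O(\log n/n)$, the order found in [1] for the cycle lengths of a random permutation.

We turn to the converse of (1). Let $\operatorname{card}(S)=d<\infty$, let $U$ be uniform on $S$, and fix $\theta\in(0,1]$. Let $\Pi$ be the Dirichlet law with all parameters equal to $\theta/d$. The corresponding Pólya sequence has predictive measure $(k\mu_k+\theta U)/(k+\theta)$. The next lemma turns its empirical measure into an exact draw from $\Pi$, at a cost that is controlled for *every* sample.

**Lemma 6.** *For each $n$, there is a Markov kernel $J$ that maps the law of the $n$-th Pólya empirical measure to $\Pi$ and satisfies*

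$$\int H(b,p)^2\,J(b,dp)\le C\Big(\theta+\sum{}'\frac1{n^2b_x}\Big)$$

*for every empirical measure $b$ of a sample of size $n$.*

*Proof.* Apply the construction of Theorem 4 to the Pólya sequence, for which $\Gamma_k\le2/k$. Let $J(b,\cdot)$ be the law of $\nu$ given $\nu_n=b$. Condition on this event, which has positive probability, and follow the process from stage $n$ onwards. Put $L=\sum'1/(nb_x)$.

At stage $k$, the predictive measure dominates $\nu_k/2$, so $\dot r\ge1/2$. New values appear at rate at most $\theta/k\le2\theta/r$. Consequently, if $r_1<r_2<\dots$ are the values of $r$ just before its jumps,

$$E\sum_ig(r_i)\le4\theta\int_n^\infty g(s)\,\frac{ds}s\qquad\text{for all Borel }g\ge0.\tag{10}$$

In particular, $M(s)=\operatorname{card}\{i:r_i\le s\}$ has mean at most $4\theta\log(s/n)$.

Predictive and empirical masses differ by at most $1/k$, and counts never decrease. Thus (7) gives $v_k^2\le8\{L+M(r)\}/r^3$. The continuous part of the path of $\sqrt p$ therefore has length at most

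$$C\int_n^\infty s^{-3/2}\sqrt{L+M(s)}\,ds.$$

By Minkowski's inequality, the second moment of this length is at most $C(L+\theta)/n$.

The jumps have total length at most $G=\sum_i\sqrt{2/r_i}$, and $E(G)\le C\theta$ by (10). Since $H\le\sqrt2$, we may replace $G$ by $\min(G,\sqrt2)$, whose second moment is at most $C\theta$. Together with (5), this proves the lemma. □

**Theorem 7.** *If $X$ is exchangeable and $2\le\operatorname{card}(S)=d<\infty$, then*

$$\Delta_n\le C\sqrt{\log(nd)}\,\Big(\frac1n+W_n\Big)\qquad\text{for all }n\ge1.$$

*Proof.* We may assume $n\ge2$. Take $\theta=n^{-2}$ and $\eta=n^{-5}$. Let $P_k$ and $Q_k$ be the laws of the first $k$ terms of $X$ and of the Pólya sequence, and put $\mathcal E_k=\mathrm{KL}(P_k\mid Q_k)$. By exchangeability, $\mathcal E_k$ is also the relative entropy between the laws of the two empirical measures. We bound $\mathcal E_{2n}-\mathcal E_n$ from both sides.

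Let $n\le k<2n$ and $t=n/k$. Then $E(a_k\mid\mathcal G_n)=a_n$ and $E(\mu_k\mid\mathcal G_n)=t\mu_n+(1-t)a_n$, as in the martingale argument of [2, Theorem 2]. Since

$$\big|\sqrt{tb+(1-t)q}-\sqrt q\big|\ge\frac t2\,\big|\sqrt b-\sqrt q\big|,$$

convexity gives $\Delta_n\le4\Delta_k$. By the chain rule,

$$\mathcal E_{k+1}-\mathcal E_k=E\,\mathrm{KL}\Big(a_k\,\Big|\,\frac{k\mu_k+\theta U}{k+\theta}\Big)\ge\frac{\Delta_k^2}2-2\theta .$$

Summing over $k$,

$$n\Delta_n^2\le32(\mathcal E_{2n}-\mathcal E_n)+64/n.\tag{11}$$

For the upper bound, take an optimal coupling $(\alpha,\beta)$ of $\mathcal L(\mu_n)$ and $\mathcal L(\mu)$, which exists by compactness. Given $(\alpha,\beta)$, draw $\gamma$ from $J(\alpha,\cdot)$. Relative entropy does not increase under $J$, so

$$\mathrm{KL}(\mathcal L(\gamma)\mid\Pi)\le\mathcal E_n .$$

Write $\tilde p=(1-\eta)p+\eta U$ for any probability $p$ on $S$. By Lemmas 6, 1 and 2,

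$$D(\beta,\tilde\gamma)\le W_n+C\sqrt{\theta+\ell_n}+\sqrt{2\eta}\le C(1/n+W_n).$$

Given $(\alpha,\beta,\gamma)$, let $Z$ be an i.i.d. sample of size $2n$ from $\beta$. Then $Z$ has law $P_{2n}$. Compare $\mathcal L(\gamma,Z)$ with the measure $\Pi(dp)\,\tilde p^{\,2n}(dz)$, whose second marginal we call $\tilde Q$. The chain rule, convexity and (3) yield

$$\begin{aligned}\mathrm{KL}(P_{2n}\mid\tilde Q)&\le\mathrm{KL}(\mathcal L(\gamma)\mid\Pi)+2n\,E\,\mathrm{KL}(\beta\mid\tilde\gamma)\\&\le\mathcal E_n+Cn\log(nd)\,(1/n+W_n)^2.\end{aligned}\tag{12}$$

It remains to replace $\tilde Q$ by $Q_{2n}$. Up to time $2n$, every Pólya predictive probability is at least $\theta/(3nd)$. Expanding the product $\tilde p^{\,2n}$ therefore gives

$$\tilde Q(z)\le\sum_{B\subset\{1,\dots,2n\}}\Big(\frac\eta d\Big)^{|B|}Q_{2n-|B|}(z_i:i\notin B)\le\Big(1+\frac{3n\eta}\theta\Big)^{2n}Q_{2n}(z)\le e^{6/n}Q_{2n}(z).$$

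Hence $\mathcal E_{2n}\le\mathrm{KL}(P_{2n}\mid\tilde Q)+6/n$. Combine this with (11) and (12). □

The logarithm in Theorem 7 has a concrete cause. A rare symbol can carry much information about the frequent ones, while a coupling can discard it cheaply.

**Example 8.** Let $2\le m\le n^{1/3}$, and let $V$ be uniformly distributed on the set of probabilities on $\{1,\dots,m\}$. Fix a large absolute integer $M$, and put $\sigma=(nm)^{-1/2}$ and $h=\sigma/\sqrt M$. Take $S=\{1,\dots,m\}\cup\{0,\dots,M-1\}^m$ and

$$\mu=\Big(1-\frac1n\Big)V+\frac1n\,\delta_\xi,\qquad\text{where }\xi_j=\big\lfloor(1-1/n)V\{j\}/h\big\rfloor\bmod M .$$

Let $B$ be the event that exactly one of $X_1,\dots,X_n$ equals $\xi$. Then $B\in\mathcal G_n$, $P(B)\ge1/e$, and $B$ is independent of $V$. For $j\le m$, put $Z_j=b_j-w_j$. Given $B$ and $V$, the variable $nZ_j$ is a centered binomial with parameters $n-1$ and $V\{j\}$. Thus $E(Z_j^2\mid B)\ge\sigma^2/6$ and $E(Z_j^4\mid B)\le7\sigma^4$. By Hölder's inequality, $E(|Z_j|\mid B)\ge c\sigma$.

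On $B$, the data reveal $\xi_j$. This confines $w_j$ to a union of closed intervals of length $h$, separated by gaps of length $(M-1)h$. Estimate $w_j$ by a point of this union nearest to $b_j$. The error is at most $2|Z_j|$, and it is at most $h$ if $2|Z_j|<(M-1)h$. Since the posterior mean minimizes quadratic risk,

$$E\{(q_j-w_j)^2\mid B\}\le h^2+\frac{16\,E(Z_j^4\mid B)}{(M-1)^2h^2}\le\frac{C\sigma^2}M .$$

For $M$ large enough, summing $E|q_j-b_j|$ over $j$ gives

$$2\Delta_n\ge\Gamma_n\ge c\sqrt{m/n}.$$

Now consider the sequence directed by $V$. Its predictive masses at time $k$ are $(N_j+1)/(k+m)$, where the $N_j$ are the counts. As in (5), the squared Hellinger distance from the empirical measure is at most $k^{-1}\sum_j(N_j+1)^{-1}$. The density of $V\{j\}$ is at most $m$, so each value of $N_j$ has probability at most $m/(k+1)$. Hence this squared distance has mean at most $Cm^2k^{-2}\log k$ for $k\ge 2$.

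By Theorem 4, this sequence has $W_n\le Cm\sqrt{\log n}/n\le C/\sqrt n$. Passing from $V$ to $\mu$ changes both the directing and the empirical measure by at most $2/n$ in expected total variation. Therefore $W_n\le C/\sqrt n$ for $X$ as well. If $m\ge\log n$, then $\log(nd)\le Cm$, and so

$$\Delta_n\ge c\sqrt{\log(nd)}\,(1/n+W_n).$$

If instead $m=2$, then $d$ is an absolute constant. The same argument couples $\mathcal L(\mu_n)$ and $\mathcal L(\mu)$ within $C/n$ in expected total variation, although $\Gamma_n\ge c/\sqrt n$. So Theorem 7 fails for total variation, even on a fixed alphabet.

## 4. $\mu_n$ versus $a_n$

In [3, Theorem 6], the laws of $\mu_n$ and $a_n$ are compared by evaluating both r.p.m.'s on the same sample. We show that, for the Hellinger distance on a finite set, no other coupling gains more than a logarithmic factor and a term of order $1/n$.

**Lemma 9.** *Let $X$ and $\tilde X$ be exchangeable sequences whose first $n+1$ terms agree with probability at least $1-\epsilon$. Then their values of $\Delta_n$ differ by at most $4\sqrt\epsilon$, and so do their values of $W_n^*$.*

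*Proof.* Let $P_n,\tilde P_n$ be the laws of the first $n$ terms, and $a,\tilde a$ the predictive kernels. Then

$$\int\|a-\tilde a\|\,dP_n\le\|P_n\otimes a-\tilde P_n\otimes\tilde a\|+\|\tilde P_n-P_n\|\le4\epsilon .$$

Hence $D(a_n,\tilde a_n)^2\le6\epsilon$, while $D(\mu_n,\tilde\mu_n)^2\le2\epsilon$. Apply the triangle inequality. □

**Theorem 10.** *If $X$ is exchangeable and $2\le\operatorname{card}(S)=d<\infty$, then*

$$W_n^*\le\Delta_n\le C\sqrt{\log(nd)}\,\Big(\frac1n+W_n^*\Big)\qquad\text{for all }n\ge1.$$

*Proof.* Assume $n\ge2$. Replace each observation, independently with probability $n^{-3}$, by a uniform draw from $S$. By Lemma 9, this changes $\Delta_n$ and $W_n^*$ by at most $C/n$. We may thus suppose that $w_x\ge e^{-\Lambda}$ for all $x$, where $\Lambda=\log(n^3d)$.

Since $a_n$ is a function of $\mu_n$, there are two copies $b,b'$ of $\mu_n$ such that $D(b',q)=W_n^*$, where $q$ is the predictive measure corresponding to $b$. Define

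$$\Psi(b)=\log\int\prod_xp_x^{nb_x}\,\mathcal L(\mu)(dp),\qquad g_x=\log q_x-E(\log w_x\mid\mu_n=b)\in[0,\Lambda].$$

We adapt the usual proof that gradients of convex functions are optimal transport maps. By Jensen's inequality under the posterior,

$$\Psi(b')-\Psi(b)\ge n\sum_x(b'_x-b_x)(\log q_x-g_x).$$

Take expectations. As $b$ and $b'$ have the same law, the left side has mean 0, and $E\sum b_x\log b_x=E\sum b'_x\log b'_x$. Therefore

$$\Delta_n^2\le E\,\mathrm{KL}(b\mid q)\le E\,\mathrm{KL}(b'\mid q)+E\sum_x(b'_x-b_x)g_x.\tag{13}$$

By (3), the first term on the right is at most $(2+\Lambda)(W_n^*)^2$.

To bound the second, let $\phi(t)=t-1-\log t$. Let $\chi(t)=t^2$ on $[0,1]$ and $\chi(t)=2t-1$ for $t>1$. If $b_x>0$, then

$$g_x\le g_x+\phi(q_x/b_x)=E\{\phi(w_x/b_x)\mid\mu_n=b\}.$$

We have $\phi(t)\le2(t-1)^2$ for $t\ge1/2$, and $\phi(t)\le\Lambda$ for $e^{-\Lambda}\le t<1/2$. In both ranges, $\chi(\phi(t))\le32\Lambda(t-1)^4$. Since $\chi$ is convex and increasing, Jensen's inequality and Lemma 1 give

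$$E\sum_xb_x\,\chi(g_x)\le C\Lambda\ell_n.\tag{14}$$

Drop the index $x$ and write $g=s+t$, with $s=\min(g,1/8)$. Then $s^2\le\chi(g)$ and $t\le2\chi(g)$. Furthermore,

$$(b'-b)s\le\tfrac14(\sqrt{b'}-\sqrt b)^2+8bs^2,$$

$$(b'-b)t\le b't\le2\Lambda(\sqrt{b'}-\sqrt q)^2+2\Lambda(q-2b)^++4bt .$$

Sum over all $x\in S$ and take expectations. By the first and fourth bounds of Lemma 1, $E\sum_x(q_x-2b_x)^+\le C\ell_n$. Also, $D(b,b')^2\le2\Delta_n^2+2(W_n^*)^2$. Thus (13) and (14) give

$$\Delta_n^2\le\tfrac12\Delta_n^2+C\Lambda\{(W_n^*)^2+\ell_n\}.$$

Lemma 2 completes the proof. □

Because $d$ enters only through its logarithm, some infinite state spaces are covered too. Call $X$ a *species sampling sequence* if $X_i=Z_{T_i}$, where:

- $T_i$ is the index, in order of appearance, of the block containing $i$ in an exchangeable random partition;
- $(Z_j)$ is i.i.d. with a nonatomic law, and is independent of the partition.

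**Corollary 11.** *Let $X$ be exchangeable. Suppose that $S$ is finite, or that $S=\{1,2,\dots\}$ and $E(X_1^s)<\infty$ for some $s>0$, or that $X$ is a species sampling sequence. Then*

$$\Delta_n=\mathrm O\Big(\sqrt{\log n}\,\big\{1/n+\min(W_n,W_n^*)\big\}\Big).\tag{15}$$

*Consequently, for each $u\in(0,1]$, if one of $\Delta_n$, $W_n$, $W_n^*$ is $\mathrm O(n^{-v})$ for all $v<u$, then so are the other two.*

*Proof.* For finite $S$, (15) is given by Theorems 7 and 10. For the other cases, note that $W_n$ does not increase when a fixed map is applied to the observations.

In the integer case, take $\tilde X_i=\min(X_i,d)$ with $d=\lceil n^{3/s}\rceil+1$. Lemma 9 applies with $\epsilon=\mathrm O(n^{-2})$, and (15) follows from the two theorems applied to $\tilde X$.

In the species sampling case, let $d=2n^4$ and choose $g:S\to\{1,\dots,d\}$ such that $g(Z_1)$ is uniform. Let $\xi_j$ be the first term of $(Z_i)$ lying in $g^{-1}\{j\}$, and put $\tilde X_i=\xi_{g(X_i)}$. The $\xi_j$ are independent of each other and of the sequence $g(X)$. Hence $\tilde X$ is exchangeable and has the same $\Delta_n$ as $g(X)$. Moreover, $g$ maps its predictive measure to that of $g(X)$, so $W_n^*$ is no larger for $g(X)$ than for $\tilde X$.

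The first $n+1$ terms of $X$ and $\tilde X$ agree unless there is a tie among $g(Z_1),\dots,g(Z_{n+1})$. This has probability at most $n^{-2}$. Thus (15) follows from Lemma 9 and the two theorems applied to $g(X)$.

The last assertion follows from (1), (15) and $W_n^*\le\Delta_n$. □

Two limitations should be noted. First, by Lemmas 1 and 2, a Hellinger exponent larger than $1/2$ forces $\mu$ to have finite support a.s. For priors with infinitely many atoms, such rates can only come from the total variation part of Theorem 4, as in Example 5. Second, Corollary 11 identifies exponents, not exact orders. We have not determined whether the factor $\sqrt{\log n}$ can be removed when the alphabet is fixed.
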